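\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sdp}{\mathrm{sdp}}

\title{Approximation thresholds for nonlinear modularity eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leading module of a network is a set of nodes of largest modularity. Tudisco, Mercado and Hein placed the relaxations of this problem in two families of Rayleigh quotients, $r_p$ and $r_p^*$, which are exact at $p=1$ and linear at $p=2$, and proposed the study of the other exponents. We determine how well the leading eigenvalues of the intermediate quotients can be approximated. Fix a rational $1<p<2$, weight the nodes by their degrees, and consider large simple graphs with $n$ nodes, maximum degree $\Delta$ and at least $2\Delta^{5/2}$ edges. We prove that it is NP-hard to approximate the maximum of $r_p^*$ within a factor $\Delta^{(p-1)/4-\varepsilon}$, for any $\varepsilon>0$, and we give a polynomial-time method with factor $O(\Delta^{(p-1)/4}\log^2n)$. A logarithmic factor is attainable at $p=1$, and $p=2$ is a matrix eigenvalue problem. Thus $r_p^*$ becomes harder as it approaches the linear quotient, and its difficulty disappears only at $p=2$. For $r_p$ the threshold is $\Delta^{1/4}$ on the whole interval, and the largest eigenvalue of the modularity matrix attains it up to logarithms.
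\end{abstract}

\section{Introduction}
We study the computational price of nonlinearity in spectral community detection. The modularity of Newman and Girvan \cite{NG} compares the number of edges inside a set of nodes with the number predicted by the degrees. Maximizing it is NP-hard \cite{Brandes}, and the usual spectral method \cite{Newman} maximizes instead the Rayleigh quotient $r_M$ of the modularity matrix $M$. This is easy, but the result may be far from the combinatorial optimum.

Tudisco, Mercado and Hein \cite{TMH} obtained exact relaxations by replacing squared differences with absolute differences. Their method improves these quotients monotonically, with no guarantee on the distance from the maximum. They also observed that the linear and the exact quotients are the cases $p=2$ and $p=1$ of two families, $r_p$ and its H\"older dual $r_p^*$, and suggested investigating other values of $p$ \cite[Section 3.3]{TMH}. For $1<p<2$ the quotients are continuously differentiable. Such exponents have been used successfully for the graph $p$-Laplacian \cite{BH} and for a box-constrained relaxation of modularity \cite{CRT}. One may therefore hope that increasing $p$ trades exactness for tractability.

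The complexity results known to us concern the set function, that is, the endpoint $p=1$. Without restrictions on the instance, modularity has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{DLT}, which has motivated additive guarantees \cite{KMM,GM}. On regular graphs that are not too dense, however, it can be approximated within a logarithmic factor \cite{DD}. Related ratios with a quadratic numerator have been studied as well. Maximizing a quadratic form on an $\ell^t$ ball, $2<t<\infty$, has a constant approximation threshold \cite{KNS,GRSW}. For quadratic ratios over $\{-1,0,1\}^n$, the work \cite{BCMV} gives an $\tilde O(n^{1/3})$ approximation and excludes an approximation scheme. We know of no published approximation bound for $r_p$ or $r_p^*$ with $1<p<2$.

In this paper we show that the hoped-for trade-off fails in the worst case, and we find the exact exponent of the failure. We fix a rational $1<p<2$, weight nodes by degree, and work with large simple graphs having maximum degree $\Delta$ and at least $2\Delta^{5/2}$ edges. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation factors are
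\[
\Delta^{(p-1)/4}\quad\text{for }\max r_p^*,\qquad\qquad \Delta^{1/4}\quad\text{for }\max r_p,
\]
up to $\Delta^\varepsilon$ in the lower bounds and powers of $\log n$ in the upper bounds. On the same graphs the exact quotient $r_1^*$ can be approximated within $O(\log n)$. Every intermediate dual quotient is thus polynomially harder than the exact one, and the hardest are those closest to the linear quotient. The lower bounds apply to all polynomial-time methods, including any refinement of the iteration of \cite{TMH} that runs in polynomial time.

Section \ref{sec:quot} recalls the quotients and represents their numerator on a cone in a Hilbert space. Section \ref{sec:hard} proves the lower bounds. Section \ref{sec:dual} presents the matching method for $r_p^*$, and Section \ref{sec:primal} compares $r_p$ with the linear relaxation.

\subsection{Notation}
The graph $G=(V,E)$ is simple, has $n$ nodes, and has no isolated node. Its adjacency matrix is $W$, its degrees are $d_i\le\Delta$, and $\vol=2|E|$. We set
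\[
\mu_i=d_i/\vol,\qquad w=W/\vol,\qquad B=w-\mu\mu^T,\qquad M=\diag(\mu)^{-1}B .
\]
Thus $\mu$ is a probability measure and $B\one=0$. The modularity of $A\subseteq V$, divided by $\vol$, is $Q(A)=\one_A^TB\one_A$. We write $\|x\|_t^t=\sum_i\mu_i|x_i|^t$. A norm without subscript is a Euclidean, Hilbert or spectral norm. Powers and products of real vectors are entrywise, and $J$ is the all-ones matrix.

If $S$ is a symmetric matrix and the entries of $y,z$ lie in a real Hilbert space, we put $S(y,z)=\sum_{i,j}S_{ij}\langle y_i,z_j\rangle$ and $S(y)=S(y,y)$. Semidefinite inequalities between matrices carry over to these forms. For real vectors $f,g\ge0$ we have
\begin{equation}\label{eq:sign}
B(f)\ge-\|f\|_1^2,\qquad \sum_{i,j}|B_{ij}|f_ig_j\le B(f,g)+2\|f\|_1\|g\|_1 .
\end{equation}
If a random set $A$ contains each node $i$ independently with probability $F_i$, then $B_{ii}=-\mu_i^2$ gives
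\begin{equation}\label{eq:round}
\EE\,Q(A)\ge B(F)-\mu_{\max}\|F\|_1,\qquad \mu_{\max}=\Delta/\vol .
\end{equation}
Unless stated otherwise $p\in(1,2)$ is fixed, $\theta=p-1$, and $p^*=p/\theta>2$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$ depending at most on $p$.

\section{The $p$-modularity Rayleigh quotients}\label{sec:quot}
The two quotients of \cite{TMH} are
\[
r_p(x)=\frac{Q_p(x)}{\|x\|_p^p},\qquad r_p^*(x)=\frac{Q_p(x)}{\|x\|_{p^*}^p},\qquad
Q_p(x)=-\frac12\sum_{i,j\in V}B_{ij}|x_i-x_j|^p .
\]
Here the norms are weighted by degree, as in the experiments of \cite{TMH}; Remark \ref{rem:norm} deals with the unweighted version. The maxima of the quotients are their leading nonlinear eigenvalues, denoted by $\lambda_1(r_p)$ and $\lambda_1(r_p^*)$. At $p=2$ both equal the largest eigenvalue $\lambda_1(M)$ of $M$. At $p=1$ one has the exact relaxation $\lambda_1(r_1^*)=2\max_AQ(A)$ of \cite{TMH}. In general
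\begin{equation}\label{eq:sets}
0\le\lambda_1(r_p^*)\le\lambda_1(r_p),\qquad r_p(\one_A)=\frac{Q(A)}{\mu(A)},\qquad r_p^*(\one_A)=\frac{Q(A)}{\mu(A)^\theta}.
\end{equation}

To approximate a number $\lambda$ within a factor $\rho$ means to output a number in $[\lambda/\rho,\lambda]$. We consider this task on the following graphs, whose modularity is never negligible (Lemma \ref{lem:floor}).

\begin{definition}
A graph is \emph{admissible} if $|E|\ge2\Delta^{5/2}$.
\end{definition}

For example, every $d$-regular graph with $d\le(n/4)^{2/3}$ is admissible.

\subsection{A Hilbert space representation}
We use Schoenberg's embedding \cite{Sch}. Let $\HH$ be the space of complex functions on $\RR$ that are square integrable for the measure $c_p|\xi|^{-1-p}d\xi$, regarded as a real Hilbert space. Let $\phi(t)\in\HH$ be the function $\xi\mapsto e^{\mathrm i\xi t}-1$, and choose $c_p$ so that $\|\phi(1)\|=1$. A change of variable gives $\|\phi(s)-\phi(t)\|^2=|s-t|^p$. Hence
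\[
K(s,t):=\langle\phi(s),\phi(t)\rangle=\tfrac12\big(|s|^p+|t|^p-|s-t|^p\big).
\]
Applying $\phi$ entrywise and using $B\one=0$, we obtain
\begin{equation}\label{eq:rep}
Q_p(x)=\sum_{i,j}B_{ij}K(x_i,x_j)=B(\phi(x)),\qquad\text{and so}\qquad \lambda_1(r_p)\le\lambda_1(M).
\end{equation}
The size of $K$ is governed by $\kappa(s,t)=\min\{|s|^\theta|t|,\,|s||t|^\theta\}$, which equals $|s|^\theta|t|$ when $|t|\le|s|$.

\begin{lemma}\label{lem:kernel}
The kernel $K$ has the following properties.
\begin{enumerate}
\item $|K(s,t)|\le3\kappa(s,t)$ for all $s,t$, and $K(s,t)\ge\kappa(s,t)/2$ for $s,t\ge0$.
\item For every $f\in\RR$ there is $s$ with $K(s,1)=f$ and $|s|^\theta\le1+2|f|$.
\item There are a constant $c_0\ge1$, depending on $p$, and vectors $\psi(s)\in\HH$ such that $\|\psi(s)\|\le c_0|s|^\theta$ and $\langle\psi(s),\phi(t)\rangle=K(s,t)$ for all $s\in\RR$ and $|t|\le1$.
\end{enumerate}
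\end{lemma}
\begin{proof}
Let $|t|\le|s|$. Then $|t|^p\le|s|^\theta|t|$ and $\big||s|^p-|s-t|^p\big|\le p(2|s|)^\theta|t|\le4|s|^\theta|t|$. If $0\le t\le s$, then also $s^p-(s-t)^p\ge s^\theta t$. This proves point 1. For $s\ge1$ we have $2K(s,1)\ge s^\theta$ and $2K(-s,1)\le1-s^\theta$, so point 2 follows from the intermediate value theorem.

For point 3 take $\psi(s)=\phi(s)$ if $|s|\le3$, which is allowed because $p/2>\theta$. Let $|s|>3$. Fix a smooth function $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$, and put $F(t)=\chi(t)\big(K(s,t)-K(3,t)\big)$. The terms $|t|^p$ cancel. Thus $F$ is smooth, $F(0)=0$, and $|F|+|F''|\lesssim|s|^\theta$. Writing $F(t)=\int\hat F(\xi)e^{\mathrm i\xi t}d\xi$, we get
\[
F(t)=\int\hat F(\xi)(e^{\mathrm i\xi t}-1)\,d\xi=\langle\psi_0,\phi(t)\rangle,\qquad \psi_0(\xi)=c_p^{-1}|\xi|^{1+p}\,\overline{\hat F(\xi)} .
\]
Since $|\xi|^{1+p}\le1+\xi^4$, Plancherel's identity gives $\|\psi_0\|\lesssim|s|^\theta$. We take $\psi(s)=\phi(3)+\psi_0$.
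\end{proof}

Let $\KK\subset\HH$ be the cone of the vectors $\int\phi\,d\nu$, where $\nu$ is a finitely supported nonnegative measure on $\RR$. The next lemma says that little cancellation can occur inside $\KK$. It has no counterpart at $p=2$, where the embedding is $t\mapsto t$ and the cone is a whole line. This difference is the source of the hardness.

\begin{lemma}\label{lem:cone}
There are $\alpha,\beta>0$, depending only on $p$, such that for $z=\int\phi\,d\nu\in\KK$ and $\nu_l=\nu\{t:2^l\le|t|<2^{l+1}\}$,
\[
\alpha\sum_{l\in\mathbb Z}2^{lp}\nu_l^2\le\|z\|^2\le\beta\sum_{l\in\mathbb Z}2^{lp}\nu_l^2 .
\]
\end{lemma}
\begin{proof}
For $2^{-l-1}<\xi\le2^{-l}$ we have $|z(\xi)|\ge\int(1-\cos\xi t)\,d\nu(t)\ge(1-\cos\frac12)\nu_l$. Squaring and integrating over these disjoint intervals gives the lower bound. For the upper bound, Lemma \ref{lem:kernel} yields
\[
\|z\|^2=\iint K\,d\nu\,d\nu\le12\sum_{k,l}2^{-|k-l|(1-p/2)}\,(2^{kp/2}\nu_k)(2^{lp/2}\nu_l).
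\]
The symmetric matrix $(2^{-|k-l|(1-p/2)})_{k,l}$ has bounded row sums because $p<2$, and the claim follows.
\end{proof}

\section{Hardness of the leading eigenvalues}\label{sec:hard}
The reduction has two steps. We first show that it is hard to decide the sign of a quadratic form on $\KK^k$. We then place that form on a small part of a quasirandom graph.

\subsection{Quadratic forms on the cone}
We call a symmetric $k\times k$ matrix $C$ \emph{negative on $\KK$} if
\[
C(z)\le-\sum_{a=1}^k\|z_a\|^2\qquad\text{for all }z\in\KK^k .
\]
For the cone $[0,\infty)$ in place of $\KK$ this is a copositivity condition, and testing copositivity is a classical hard problem \cite{MK}. To pass to $\KK$ we need a gap larger than $\beta/\alpha$. We create it by tensoring an inequality on nonnegative vectors, an idea taken from Dinur and Steurer \cite{DS}.

Two known results are used. First, there is an absolute constant $\gamma\in(0,1)$ such that, given a cubic graph $G_0$ and a positive integer $\tau$, it is NP-hard to distinguish independence number at least $\tau$ from independence number at most $(1-\gamma)\tau$; see \cite{CC} and \cite[Theorem 3.2]{DD}. Second, if $G_0$ has adjacency matrix $W_0$ and independence number $\iota$, then $(\sum_au_a)^2\le\iota\,u^T(I+W_0)u$ for all $u\ge0$, by the Motzkin--Straus theorem \cite{MS}.

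\begin{lemma}\label{lem:form}
From $(G_0,\tau)$ one can compute in polynomial time a symmetric integer matrix $C$, with polynomially bounded entries, such that:
\begin{enumerate}
\item if $\iota\ge\tau$, then $e^TCe\ge1$ for some $e\in\{0,1\}^k$;
\item if $\iota\le(1-\gamma)\tau$, then $C$ is negative on $\KK$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\tau$ is at most the order of $G_0$. Define entrywise nonnegative matrices by
\[
X_0u=\Big(\sqrt{2\tau}\,u,\ \sum_au_a\Big),\qquad Y_0u=\sqrt\tau\,(u_a+u_b)_{ab\in E(G_0)} .
\]
Then $X_0^TX_0=2\tau I+J$ and $Y_0^TY_0=\tau(3I+W_0)$. Fix an integer $r\geq1$, depending only on $p$, with $(1-\gamma/3)^r\le\alpha/(3\beta)$. Put
\[
X=X_0^{\otimes r},\qquad Y=Y_0^{\otimes r},\qquad C=2X^TX-Y^TY .
\]
If $u$ is the characteristic vector of an independent set of size $\tau$, then $\|X_0u\|^2=\|Y_0u\|^2=3\tau^2$. The vector $e=u^{\otimes r}$ has $e^TCe=(3\tau^2)^r$, which proves point 1.

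Suppose now that $\iota\le(1-\gamma)\tau$. For $u\ge0$ let $\zeta=u^T(I+W_0)u\ge\|u\|^2$. Then $\|Y_0u\|^2=\tau(2\|u\|^2+\zeta)\le3\tau\zeta$, and therefore
\[
\|X_0u\|^2\le\tau\big(2\|u\|^2+(1-\gamma)\zeta\big)\le(1-\gamma/3)\|Y_0u\|^2 .
\]
In the tensor power we can replace the factors $X_0$ by $Y_0$ one at a time, since the other factors preserve nonnegativity. Hence $\|Xu\|^2\le\frac{\alpha}{3\beta}\|Yu\|^2$ for every $u\ge0$.

Let $z_a=\int\phi\,d\nu^a\in\KK$, and let $u^l=(\nu^a_l)_a\ge0$ collect the masses of Lemma \ref{lem:cone}. Each entry of $Xz$ and $Yz$ lies in $\KK$, and its masses are the corresponding entries of $Xu^l$ and $Yu^l$. Thus
\[
\|Xz\|^2\le\beta\sum_l2^{lp}\|Xu^l\|^2\le\frac\alpha3\sum_l2^{lp}\|Yu^l\|^2\le\frac13\|Yz\|^2 .
\]
It follows that $C(z)\le-\|Xz\|^2$. As $X^TX\succeq I$, this proves point 2.
\end{proof}

\subsection{From quadratic forms to simple graphs}
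Our graphs are assembled from translates of the affine polarity graph of Erd\H os, R\'enyi and S\'os \cite{ERS}. The matrix $C$ determines how many translates join two given blocks of nodes.

\begin{lemma}\label{lem:graph}
There is an absolute constant $c_1$ with the following property. Let $C$ be a symmetric integer $k\times k$ matrix, let $\Gamma=k+1+\sum_{a,b}|C_{ab}|$, and let $m\ge c_1\Gamma^{20}$ be prime. In time polynomial in $m$ one can construct an admissible graph on $n=m^2$ nodes, with degrees in $[\frac52\Gamma m,5\Gamma m]$, such that:
\begin{enumerate}
\item if $e^TCe\ge1$ for some $e\in\{0,\pm1\}^k$, then some $u\in\{0,\pm1\}^n$, nonnegative when $e$ is, satisfies
\[
B(u)\ge\frac{m^{-1/2}}{10\Gamma},\qquad \|u\|_1\le2\Gamma m^{-1/4};
\]
\item if $C$ is negative on $\KK$, then $\lambda_1(r_p)\le8\Gamma^2m^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V=\mathbb Z_m^2$ and $\eta=\lfloor m^{3/4}\rfloor/m$. Partition $V$ according to the first coordinate into blocks $V_0,V_1,\dots,V_k$, with $|V_a|=\eta n$ for $a\ge1$. Let $\Pi_a$ be the coordinate projection on $V_a$, and set $C_{ab}=0$ when $a=0$ or $b=0$. Let $T_j$ be the symmetric $0$--$1$ matrix that joins $(s,s')$ to $(t,t')$ exactly when $s'+t'-st=j$ in $\mathbb Z_m$. We obtain $W$ by deleting the diagonal of
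\[
\sum_{a,b=0}^k\ \sum_{j=1}^{4\Gamma+C_{ab}}\Pi_aT_j\Pi_b .
\]
The matrices $T_1,\dots,T_{5\Gamma}$ have disjoint supports, so the graph is simple. Given $s,s',t$ and $j$, there is exactly one solution $t'$. The degrees therefore lie in $[3\Gamma m-1,5\Gamma m]$. In particular
\[
2\Gamma m^3\le\vol\le5\Gamma m^3,\qquad \frac1{2n}\le\mu_i\le\frac2n,
\]
and the graph is admissible when $c_1$ is large.

Each row of $T_j$ has $m$ ones. Two distinct rows have inner product one if their first coordinates differ, and zero otherwise. Hence $(T_j-J/m)^2=mI-I_m\otimes J_m$, which gives $\|T_j-J/m\|\le\sqrt m$. Replacing each $T_j$ by $J/m$ and accounting for the diagonal, we find
\begin{equation}\label{eq:dec}
W=\frac{4\Gamma}mJ+\frac1m\sum_{a,b=1}^kC_{ab}\one_{V_a}\one_{V_b}^T+R,\qquad \|R\|\le6\Gamma^3\sqrt m .
\end{equation}

For point 1 put $u=\sum_{a\ge1}e_a\one_{V_a}$, so that $\|u\|_1\le2\Gamma\eta$. The unweighted mean $\delta$ of $u$ satisfies $|\delta|\le\Gamma\eta\le1$. The vector $y=u-\delta\one$ has $Jy=0$ and $\|y\|^2\le\Gamma\eta n$. From \eqref{eq:dec},
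\[
y^TWy\ge\eta^2m^3(1-3\Gamma^2\eta)-6\Gamma^4\eta\,m^{5/2},\qquad |y^TW\one|\le8\Gamma^3m^{5/2}.
\]
Consequently
\[
\vol\cdot B(u)=y^TWy-\frac{(y^TW\one)^2}{\vol}\ge m^{5/2}\big(1-O(\Gamma^5m^{-1/4})\big)\ge\tfrac12m^{5/2}
\]
when $c_1$ is large. This proves point 1.

For point 2 take $x\in\RR^n$ and $y=\phi(x)$. Let $\bar y$ be the unweighted mean of the $y_i$ over $V$, and let $z_a\in\KK$ be their mean over $V_a$, $a\geq1$. With $\rho_a=\sum_b|C_{ab}|$, negativity on $\KK$ gives
\[
\sum_{a,b}C_{ab}\langle z_a-\bar y,z_b-\bar y\rangle
\le\sum_a\big(-\|z_a\|^2+2\rho_a\|z_a\|\|\bar y\|\big)+\Gamma\|\bar y\|^2\le2\Gamma^2\|\bar y\|^2 .
\]
Both $\|\bar y\|^2$ and $\frac1n\sum_i\|y_i-\bar y\|^2$ are at most $\frac1n\sum_i|x_i|^p\le2\|x\|_p^p$. Since $B\one=0$ and $B\preceq W/\vol$, formulas \eqref{eq:rep} and \eqref{eq:dec} imply
\[
\vol\cdot Q_p(x)\le W(y-\bar y\one)\le\big(2\Gamma^2\eta^2m^3+6\Gamma^3m^{5/2}\big)\,2\|x\|_p^p\le16\Gamma^3m^{5/2}\|x\|_p^p .
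\]
Dividing by $\vol\ge2\Gamma m^3$ completes the proof.
\end{proof}

\subsection{The lower bounds}
Combining the two lemmas, we obtain one family of graphs that is hard for both quotients.

\begin{theorem}\label{thm:hard}
Fix $1<p<2$ and $0<\varepsilon<(p-1)/4$. It is NP-hard to approximate
\[
\lambda_1(r_p^*)\ \text{ within }\ \Delta^{(p-1)/4-\varepsilon},\qquad\text{and}\qquad \lambda_1(r_p)\ \text{ within }\ \Delta^{1/4-\varepsilon},
\]
even on admissible graphs with $\Delta\ge\sqrt n$ and all degrees at least $\Delta/2$.
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/4$. Take $C$ from Lemma \ref{lem:form}, and apply Lemma \ref{lem:graph} with the least prime $m\ge c_1\Gamma^{20}$ such that $m^\delta\ge40\Gamma^3$. This takes polynomial time, and $m\le\Delta\le5\Gamma m$.

If $\iota\ge\tau$, there is a set $A$ with $Q(A)\ge\Delta^{-1/2-\delta}$ and $\mu(A)\le\Delta^{-1/4+\delta}$. By \eqref{eq:sets},
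\[
\lambda_1(r_p^*)\ge\Delta^{-1/2+\theta/4-2\delta},\qquad \lambda_1(r_p)\ge\Delta^{-1/4-2\delta}.
\]
If $\iota\le(1-\gamma)\tau$, then $\lambda_1(r_p^*)\le\lambda_1(r_p)\le\Delta^{-1/2+\delta}$. The two gaps are $\Delta^{\theta/4-3\delta}$ and $\Delta^{1/4-3\delta}$, so either approximation would distinguish the cases.
\end{proof}

\begin{remark}\label{rem:norm}
On these graphs the degree measure and the uniform probability measure differ by a factor at most two. Imposing $\sum_i\mu_ix_i=0$ changes either maximum by a factor at most $2^p$, since $Q_p$ is invariant under translation. Theorem \ref{thm:hard} therefore holds also for the unweighted and the constrained versions of the quotients.
\end{remark}

\section{A matching method for the dual quotient}\label{sec:dual}
We now show that the exponent $(p-1)/4$ cannot be raised. In this section and the next, $G$ is admissible, $n$ exceeds a suitable absolute constant, and
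\[
\sigma=\Delta^{-1/4}.
\]
Scale a maximizer of $r_p^*$ so that $\|x\|_{p^*}^{p^*}=\sigma$. Then $Q_p(x)=\sigma^\theta\lambda_1(r_p^*)$, and the entries larger than one in modulus occupy a set of measure at most $\sigma$. That set is unknown. We use two semidefinite programs to find a set of comparable measure outside which large entries are harmless. Inside it the null model is negligible and the problem becomes concave. Extracting a small exceptional set from a diagonal certificate is a known use of Grothendieck--Pietsch factorization; see for instance \cite{LLV}.

\subsection{Diagonal certificates}
Let $N$ be a norm on $\RR^n$ that is monotone in the moduli of the entries, and let $N_*$ be its dual for the standard inner product. For a symmetric matrix $S$ define
\[
\sdp(S,N)=\min\{N_*(a):a\ge0,\ S\preceq\diag(a)\}=\max\{\tr(SX):X\succeq0,\ N(\diag X)\le1\}.
\]
The equality is Lagrangian duality, the first program being strictly feasible. We need the following standard rounding bound, in the spirit of \cite{NRT,CW}.

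\begin{lemma}\label{lem:gauss}
There is $u\in\RR^n$ with $N(u^2)\le1$ and $\sdp(S,N)\lesssim S(u)\log n$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $\lambda\ge0$ be the maximum of $S(u)$ subject to $N(u^2)\le1$. Let $v$ be a centered Gaussian vector whose covariance is an optimal $X$. By monotonicity, $N(v^2)\le\max\{v_i^2/X_{ii}:X_{ii}>0\}$, and this maximum has expectation $O(\log n)$. Thus $\sdp(S,N)=\EE\,S(v)\le\lambda\,\EE\,N(v^2)\lesssim\lambda\log n$.
\end{proof}

Put $U_1=\sdp(B,\|\cdot\|_\infty)$. The test matrix in the next proof is the one used by R\"aty, Sudakov and Tomon for positive discrepancy \cite[Lemma 3.2]{RST}, up to normalization.

\begin{lemma}\label{lem:floor}
We have $\mu_{\max}\le\sigma^2n^{-2/5}$ and $\sigma^2/2\le U_1\lesssim\max_AQ(A)\,\log n$.
\end{lemma}
\begin{proof}
Since $\vol\ge4\Delta^{5/2}$ and $\vol\ge n$, we have $\mu_{\max}/\sigma^2=\Delta^{3/2}/\vol\le n^{-2/5}$. The matrix $X=\frac12(I+W/\sqrt\Delta)^2$ is positive semidefinite, with $X_{ii}\le1$ and $\|X\|\le2\Delta$. Moreover $\tr W=0$, $\tr W^2=\vol$ and $\tr W^3\ge0$. Hence
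\[
U_1\ge\tr(wX)-\mu^TX\mu\ge\Delta^{-1/2}-2\Delta\mu_{\max}\ge\tfrac12\Delta^{-1/2}.
\]
Finally, take $u\in[-1,1]^n$ from Lemma \ref{lem:gauss} and apply \eqref{eq:round} to $F=(\one+u)/2$. Some set has $Q(A)\ge B(u)/4-\mu_{\max}$, and $\mu_{\max}=o(U_1/\log n)$.
\end{proof}

Conversely $4Q(A)=B(2\one_A-\one)\le U_1$ for every $A$. So $U_1$ approximates the exact relaxation $\lambda_1(r_1^*)$ within $O(\log n)$, as stated in the introduction; compare \cite{DD}.

\subsection{The method and its guarantee}
The method consists of three convex programs.
\begin{enumerate}
\item Compute $U_1$ and an optimal vector $a$. Put $Z=\{i:a_i>U_1\mu_i/\sigma\}$ and $\bar Z=V\setminus Z$.
\item Let $B'$ be $B$ with its $Z\times Z$ block set to zero. With $q=p^*/(2\theta)>1$, let
\[
N(v)=\max\big\{\sigma^{-1/q}\|v\one_Z\|_q,\ \|v\one_{\bar Z}\|_\infty\big\}.
\]
Compute $U_2=\sdp(B',N)$ and an optimal vector $b$. Put $Z'=Z\cup\{i\in\bar Z:b_i>U_2\mu_i/\sigma\}$.
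\item Compute
\[
U_3=\max\Big\{\sum_{i,j\in Z'}w_{ij}\,\kappa(z_i,z_j):\ z\ge0,\ \|z\|_{p^*}^{p^*}\le\sigma\Big\}
\]
and return $U=U_1+U_2+U_3$.
\end{enumerate}
The last objective is concave in the variables $z_i^{p^*}$. Indeed, in those variables $\kappa$ is the minimum of two monomials with nonnegative exponents and total degree $p/p^*=\theta<1$.

We record what the construction provides. The condition $N(u^2)\le1$ means that $\sum_{i\in Z}\mu_i|u_i|^{p^*/\theta}\le\sigma$ and that $|u_i|\le1$ on $\bar Z$. If $f$ and $g$ are real or $\HH$-valued vectors supported on $Z$ and $\bar Z$, respectively, then
\begin{equation}\label{eq:cert}
2B(f,g)+B(g)=B'(f+g)\le\sum_ib_i\|f_i+g_i\|^2 .
\end{equation}
As $\sum_ia_i=U_1$ and $\sum_{i\in\bar Z}b_i\le U_2$, we have $\mu(Z)\le\sigma$ and $\mu(Z')\le2\sigma$. Therefore, if $\|z\|_{p^*}^{p^*}\le\sigma$, then
\begin{equation}\label{eq:inside}
\sum_{i\in Z'}\mu_i|z_i|^t\le3\sigma\quad(0<t\le p^*),\qquad
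\sum_{i,j\in Z'}|B_{ij}|\,\kappa(z_i,z_j)\le U_3+9\sigma^2 .
\end{equation}
We shall use $\sigma^2\le2U_1$ without further mention. The next two propositions bound the eigenvalue from above and from below.

\begin{proposition}\label{pro:up}
We have $\sigma^\theta\lambda_1(r_p^*)\lesssim U$.
\end{proposition}
\begin{proof}
Let $\|x\|_{p^*}^{p^*}=\sigma$. We must prove that $Q_p(x)\lesssim U$. Split $\bar Z$ into $H=\{i\in\bar Z:|x_i|>1\}$ and $L=\bar Z\setminus H$, so that
\begin{equation}\label{eq:high}
\sum_{i\in H}\mu_i|x_i|^t\le\sigma\qquad(0<t\le p^*).
\end{equation}
Write $\phi(x)=y_Z+y_H+y_L$ accordingly. Then
\[
Q_p(x)=B(y_Z)+2B(y_Z,y_H)+2B(y_Z,y_L)+B(y_H+y_L).
\]
Let $P=\diag(a)-B$, and note that $P\succeq0$ and $P\succeq-B$.

By Lemma \ref{lem:kernel} and \eqref{eq:inside}, the first term is $\lesssim U$, and so is the part of the second term with both indices in $Z'$. For the remaining part put $f=|x|^\theta\one_Z$ and $g=|x|\one_{H\setminus Z'}$. By Lemma \ref{lem:kernel} and \eqref{eq:sign}, that part is at most $6B(f,g)+12\|f\|_1\|g\|_1$, where $\|f\|_1\|g\|_1\le3\sigma^2$. We have $N(f^2)\le1$, and $\|g\|_2^2\le\sigma$ by \eqref{eq:high} since $p^*>2$. Thus \eqref{eq:cert}, \eqref{eq:sign} and the definition of $Z'$ give
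\[
2B(f,g)\le U_2+\frac{U_2}\sigma\|g\|_2^2+\|g\|_1^2\le2U_2+\sigma^2 .
\]
The first two terms are therefore $\lesssim U$.

For the third term, take instead $f_i=\psi(x_i)/c_0$ on $Z$ and $g=y_L/(2c_0)$. By point 3 of Lemma \ref{lem:kernel}, $B(y_Z,y_L)=2c_0^2B(f,g)$, and the vector $(\|f_i+g_i\|^2)_i$ has $N$-norm at most one. Hence \eqref{eq:cert} yields
\begin{equation}\label{eq:third}
2B(y_Z,y_L)\le2c_0^2\big(U_2-B(g)\big)\le2c_0^2U_2+\tfrac12P(y_L).
\end{equation}

For the last term, we have $\sum_{i\in L}a_i|x_i|^p\le U_1$. Also $\sum_{i\in H}a_i|x_i|^p\le U_1$, by \eqref{eq:high} and the definition of $Z$. With $h=|x|^{p/2}\one_H$, inequality \eqref{eq:sign} gives $-B(y_H)\le B(h)+2\|h\|_1^2\le U_1+2\sigma^2$. Thus $P(y_H)\le2U_1+2\sigma^2$. Since $P\succeq0$, we have $P(y_H+y_L)\ge\frac12P(y_L)-P(y_H)$, and so
\[
B(y_H+y_L)\le2U_1-P(y_H+y_L)\le4U_1+2\sigma^2-\tfrac12P(y_L).
\]
When we add \eqref{eq:third}, the terms in $P(y_L)$ cancel and the proof is complete.
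\end{proof}

\begin{proposition}\label{pro:low}
We have $U\lesssim\lambda_1(r_p^*)\log^2n$.
\end{proposition}
\begin{proof}
Write $\lambda=\lambda_1(r_p^*)$. Lemma \ref{lem:floor} and \eqref{eq:sets} give $U_1\lesssim\lambda\log n$. Let $z$ attain $U_3$ and vanish outside $Z'$. Lemma \ref{lem:kernel} and \eqref{eq:inside} give $\lambda\ge Q_p(z)\ge U_3/2-27\sigma^2$. Hence $U_3\lesssim\lambda\log n$.

It remains to bound $U_2$. Lemma \ref{lem:gauss} provides real vectors $f$ on $Z$ and $g$ on $\bar Z$ with
\[
\sum_{i\in Z}\mu_i|f_i|^{p^*/\theta}\le\sigma,\qquad \|g\|_\infty\le1,\qquad U_2\lesssim\big(2B(f,g)+B(g)\big)\log n .
\]
Put $v=(\one+2|f|)^{1/\theta}\one_Z$. Then $\|v\|_{p^*}^{p^*}\lesssim\sigma$, so \eqref{eq:inside} and the homogeneity of $\kappa$ give
\[
\Sigma:=\sum_{i,j\in Z}|B_{ij}|\,\kappa(v_i,v_j)\lesssim U_1+U_3 .
\]
We define a random vector $x$. For $i\in Z$, choose $x_i$ with $K(x_i,1)=f_i$ and $|x_i|\le v_i$, by point 2 of Lemma \ref{lem:kernel}. For $j\in\bar Z$, let the $x_j\in\{0,1\}$ be independent with means $F_j$, where $F=(\one_{\bar Z}+g)/2$. Then $\|x\|_{p^*}\lesssim1$ for every outcome. We have $K(x_i,x_j)=f_ix_j$ on $Z\times\bar Z$ and $K(x_i,x_j)=x_ix_j$ on $\bar Z\times\bar Z$. Using \eqref{eq:round},
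\[
\EE\,Q_p(x)\ge B(F)-\mu_{\max}+2B(f,F)-3\Sigma .
\]
Now $2F=\one+g-\one_Z$, and $|f_i|\le\kappa(v_i,v_j)$ for $i,j\in Z$. Therefore
\begin{align*}
2B(f,F)&=B(f,g)-B(f,\one_Z)\ge B(f,g)-\Sigma,\\
4B(F)&=2B(g)+2B(\one_Z)-B(g+\one_Z)\ge2B(g)-2\sigma^2-U_1 .
\end{align*}
It follows that $2B(f,g)+B(g)\lesssim\lambda+U_1+U_3\lesssim\lambda\log n$, and hence $U_2\lesssim\lambda\log^2n$.
\end{proof}

\begin{theorem}\label{thm:dual}
Fix a rational $1<p<2$. On all sufficiently large admissible graphs, $\lambda_1(r_p^*)$ can be approximated in deterministic polynomial time within a factor $O(\Delta^{(p-1)/4}\log^2n)$, where the constant depends only on $p$.
\end{theorem}
\begin{proof}
The two propositions give $U/\log^2n\lesssim\lambda_1(r_p^*)\lesssim\Delta^{\theta/4}U$. The three programs are convex, and their variables can be confined to polynomially bounded boxes. The ellipsoid method \cite{GLS} finds, in polynomial time, feasible points whose values are within $\sigma^2$ of the optima. We define $U_1,U_2,Z,Z'$ from the points found. Proposition \ref{pro:up} uses only the feasibility of $a$ and $b$, and elsewhere an additive error $\sigma^2\le2U_1$ changes only the constants.
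\end{proof}

\section{On the gap between $r_p$ and $r_M$}\label{sec:primal}
For $r_p$ no new method is needed, because $\lambda_1(M)$ already meets the lower bound. The Cheeger-type inequality of Fasino and Tudisco \cite[Theorem 4.1]{FT} is informative when $\lambda_1(M)$ is close to one, whereas we need an estimate for small eigenvalues. The proof of the following auxiliary lemma uses a dyadic decomposition, as does the converse of the expander mixing lemma of Bilu and Linial \cite{BL}, but it assumes only a one-sided bound.

\begin{lemma}\label{lem:cheeger}
Let $0<\ell\le1$. If $B(F)\le\ell^2\|F\|_1\|F\|_\infty$ for all $F\ge0$, then $\lambda_1(M)\lesssim\ell\log(2/\ell)$.
\end{lemma}
\begin{proof}
Let $\|u\|_2=1$. Call a pair $(i,j)$ \emph{heavy} if one of $|u_i|$, $|u_j|$, $|u_iu_j|$ is at least $1/\ell$. We first show that
\begin{equation}\label{eq:heavy}
\sum_{(i,j)\text{ heavy}}(w_{ij}+\mu_i\mu_j)|u_iu_j|\lesssim\ell .
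\end{equation}
Pairs in which one modulus is at most $\ell$ times the other satisfy $|u_iu_j|\le\ell(u_i^2+u_j^2)$, and contribute at most $4\ell$. Every other heavy pair has $|u_iu_j|\ge1/\ell$. For these $|u_iu_j|\le\ell u_i^2u_j^2$, so the terms $\mu_i\mu_j$ contribute at most $\ell$.

For the terms $w_{ij}$, let $A_k=\{i:2^k\le|u_i|<2^{k+1}\}$ and $m_k=4^k\mu(A_k)$, so that $\sum_km_k\le1$. For $l\le k$, the vector $F=\one_{A_k}+4^{l-k}\one_{A_l}$ has $\|F\|_1=4^{-k}(m_k+m_l)$ and $\|F\|_\infty\le2$. From $2\cdot4^{l-k}w(\one_{A_k},\one_{A_l})\le B(F)+\|F\|_1^2$ we get
\[
2^{k+l}w(\one_{A_k},\one_{A_l})\le(m_k+m_l)\big(\ell^22^{k-l}+2^{-k-l}\big).
\]
Only indices with $2^{k-l}\le2/\ell$ and $2^{k+l}\ge1/(4\ell)$ are relevant. With either index fixed, the last factor sums to at most $12\ell$. This proves \eqref{eq:heavy}.

Let $T=\ell^{-1/2}$, and let $g$ be the restriction of $u$ to $\{|u|\le T\}$. For each $L=T,2T,4T,\dots$ not exceeding $T^2$, let $f_L=f_L^+-f_L^-$ be the restriction of $u$ to $\{L<|u|\le2L\}$, split into its positive and negative parts. All pairs omitted from $B(g)+2\sum_LB(g,f_L)$ are heavy, so it suffices to bound this sum.

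Fix $L$ and put $\delta_L=T/(2L)$ and $c=T^2/L\in[1,T]$. The vectors
\[
F^\pm=\frac{\delta_L}{4c}(2c\one\pm g)^2+\frac{f_L^\pm}{\delta_L}=\delta_L(c\one\pm g)+h^\pm,\qquad h^\pm=\frac{g^2}{8T}+\frac{f_L^\pm}{\delta_L},
\]
are nonnegative. Since $\|f_L\|_1\le1/L$, we have $\|h^\pm\|_1\le3/T$, $\|F^\pm\|_1\le4T^3/L^2$ and $\|F^\pm\|_\infty\le6L^2/T$. The hypothesis gives $B(F^\pm)\le24\ell$, and \eqref{eq:sign} gives $B(h^\pm)\ge-9\ell$. Expanding,
\[
2\delta_L^2B(g)+2B(g,f_L)=B(F^+)+B(F^-)-B(h^+)-B(h^-)\le66\ell .
\]
We sum over the $O(\log(2/\ell))$ values of $L$. Since $\sum_L2\delta_L^2<1$ and $B(g)=B(T\one+g)\le4\ell$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:primal}
Let $1<p<2$. On all sufficiently large admissible graphs,
\[
\lambda_1(r_p)\le\lambda_1(M)\lesssim\Delta^{1/4}(\log n)^{3/2}\,\lambda_1(r_p).
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:rep}. Let $h=\max_{A\ne\emptyset}Q(A)/\mu(A)\le\lambda_1(r_p)$. By Lemma \ref{lem:floor}, $\sigma^2\lesssim h\log n$ and $\mu_{\max}\le h$. Then \eqref{eq:round} gives $B(F)\le2h\|F\|_1\|F\|_\infty$ for all $F\ge0$. The same bound always holds with $1$ in place of $2h$. Lemma \ref{lem:cheeger} with $\ell=\min\{1,\sqrt{2h}\}$ now yields $\lambda_1(M)\lesssim\sqrt h\log n\lesssim h\,\sigma^{-1}(\log n)^{3/2}$.
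\end{proof}

\begin{remark}
The factor $\Delta^{1/4}$ occurs on explicit graphs, with no complexity assumption. Let $C=I-jJ$ be of order two, with an integer $j\ge2\beta/\alpha$. Lemma \ref{lem:cone} gives $\|z_1\|^2+\|z_2\|^2\le(\beta/\alpha)\|z_1+z_2\|^2$ on $\KK^2$, so $C$ is negative on $\KK$. On the other hand $e=(1,-1)$ has $e^TCe=2$. Both points of Lemma \ref{lem:graph} apply, and the resulting graphs satisfy $\lambda_1(r_p)\lesssim\Delta^{-1/2}$ and $\Delta^{-1/4}\lesssim\lambda_1(M)$.
\end{remark}

\section{Conclusions}
For fixed rational $1<p<2$ and large admissible graphs, and assuming $\mathrm P\ne\mathrm{NP}$, we have identified the best exponent of $\Delta$ in a polynomial-time approximation of both leading $p$-modularity eigenvalues: (a) for $r_p^*$ it is $(p-1)/4$, by Theorems \ref{thm:hard} and \ref{thm:dual}, although it is zero at both $p=1$ and $p=2$; (b) for $r_p$ it is $1/4$, by Theorems \ref{thm:hard} and \ref{thm:primal}, so no efficient nonlinear method improves on the worst-case exponent of the modularity matrix.

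The hard graphs have polynomially large degree and small modularity, so these results do not conflict with the good experimental behavior of nonlinear methods reported in \cite{TMH,CRT}. We leave open whether the same lower bounds hold for large constant degree, what the thresholds are on graphs that are not admissible, and what happens for $p>2$.

\end{document}
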